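# Datalog±: The Limits of Bag Semantics via Set Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi, Gottlob and Pichler represent duplicates by tuple identifiers (tids) in the oblivious chase. They conjecture that Datalog± with stratified ground negation expresses neither monus difference nor minimum-based intersection. We determine all finite-valued operations on multiplicities that this language expresses, when input tids are unordered but may be tested for inequality: they are the piecewise monotone, lower semicomputable ones. Thus difference is inexpressible, even without wardedness or termination. Intersection is inexpressible if it must return the tids of the smaller argument, but it is expressible with fresh tids.

Our main result is a lower bound on the cost of doing so. On $n$ duplicates in each argument, every program for intersection builds a clique minor of order $(\log n)^{\Omega(1)}$ among the nulls of its chase. This is tight: for every $\varepsilon>0$, some terminating program keeps the treewidth of the nulls at $O((\log n)^\varepsilon)$. Finally, we show that warded programs express exactly those operations that are piecewise sums of products of falling factorials.

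## 1 Introduction

SQL counts duplicates, while rule languages work with sets. Bertossi, Gottlob and Pichler [7] connect the two by giving each copy of a tuple its own identifier, or *tid*. Existential rules invent tids for derived tuples, and the multiplicity of a tuple is the number of its tids in the chase. In this way, warded Datalog± with stratified ground negation (warded Datalog$^{\pm,\neg sg}$) captures bag Datalog and a large part of multiset relational algebra.

Two operations are missing. A tuple with multiplicities $m_1,m_2$ occurs $\max(m_1-m_2,0)$ times in the monus difference $\ominus$, and $\min(m_1,m_2)$ times in the minority-based intersection $\cap_{mb}$. These are SQL's `EXCEPT ALL` and `INTERSECT ALL`. Tid-based versions of both are shown in [7] to be inexpressible in first-order logic, stratified Datalog and positive Datalog±. That paper conjectures the same for Datalog$^{\pm,\neg sg}$, and asks for tools to prove such statements.

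Known results on expressive power do not settle this. Warded rules have the same certain-answer queries as Datalog [6], but certain answers do not record how many nulls are created. Value invention becomes very powerful once negation may be applied to invented values [9, 10]. Results on bag algebras [12] and on Tarskian bag semantics [11] concern languages that cannot inspect individual duplicates.

We characterize the expressible operations, with and without wardedness. The two operations of the conjecture turn out to behave differently. Difference is impossible. Intersection is possible with fresh tids, but only if the nulls of the chase have unbounded treewidth. This excludes the warded, weakly guarded and weakly frontier-guarded programs at once.

**Structure and main results.** Section 2 fixes the setting: the oblivious chase, unordered input tids that may be tested for inequality, and finite multiplicities. Section 6 concludes, and the appendices contain the full proofs.

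- In Section 3, we show that Datalog$^{\pm,\neg sg}$ computes exactly the piecewise monotone, lower semicomputable operations. We prove the conjecture for $\ominus$, and for $\cap_{mb}$ with the tids prescribed in [7]. We refute it for $\cap_{mb}$ with fresh tids.
- In Section 4, we prove that every program for intersection creates a clique minor of order $(\log n)^\delta$ among its nulls, for some $\delta>0$ depending on the program. We also construct programs whose nulls have treewidth $O((\log n)^\varepsilon)$, for any $\varepsilon>0$. The same bounds hold for maximum-based union.
- In Section 5, we characterize the operations of warded programs. Among polynomially bounded operations, no program whose nulls exclude a fixed minor can do more.

## 2 Preliminaries

### 2.1 Datalog$^{\pm,\neg sg}$ and the Chase

We use the language of [7]. A rule has the form $\exists\bar z\,H\leftarrow A_1,\dots,A_s,\neg B_1,\dots,\neg B_\ell$. It may mention constants, and every variable outside $\bar z$ occurs in some $A_i$. Several atoms in a head abbreviate several rules.

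The *affected* positions form the least set containing the positions of existential variables, and every head position of a variable whose positive body occurrences are all affected. A body variable is *harmless* if it has a positive occurrence at a non-affected position. Such a variable never binds to a null. A body variable that occurs in the head and is not harmless is *dangerous*.

A *program* is a finite stratified set of rules whose negated atoms have only harmless variables. It is *weakly frontier-guarded* [4] if in each rule the dangerous variables, if any, occur together in one positive body atom. It is *warded* [2] if this atom, the *ward*, can be chosen to share only harmless variables with the rest of the body. Throughout, $q\geq1$ bounds the number of literals in a body, and $r$ bounds the arities.

The oblivious chase proceeds stratum by stratum and fires each rule once for each match. Suppose rule $\rho$, with body variables $x_1,\dots,x_j$, fires with match $h$. We name the null created for $z$ by the term $z_\rho(h(x_1),\dots,h(x_j))$, and call the atom produced its *birth atom*. The *depth* of a null is its depth as a term.

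An atom *contains* its arguments. A term or atom *involves* every constant that occurs in it at any depth. Homomorphisms fix constants and treat nulls as opaque symbols.

The *null graph* $G(I)$ of an instance $I$ has the nulls of $I$ as vertices. Two nulls are adjacent if some atom contains both. Constants are omitted because plain Datalog can already connect them arbitrarily. A graph with a $K_t$ minor has treewidth at least $t-1$.

### 2.2 Bag Operations

An input consists of facts $R_i(\tau;\bar a)$, for $1\le i\le k$, with pairwise distinct tids $\tau$. The $R_i$ have a common arity and do not occur in rule heads. Their positions are therefore non-affected, and we treat input tids as constants that do not occur in the program. In particular, after the rules

$$Tup(\bar x),\ Eq(y,y)\leftarrow R_i(y;\bar x)\qquad(1\le i\le k)\tag{1}$$

a program may use $\neg Eq$ on input tids. All our constructions use this test, and all our lower bounds allow it. No order on tids is available.

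**Definition 1.** An *operation* is a function $f:\mathbb N^k\to\mathbb N$ with $f(0,\dots,0)=0$. A program *computes* $f$ if the following holds for every input and every tuple $\bar a$ of constants. If $\bar a$ has $m_i$ tids in $R_i$ for each $i$, then the chase has exactly $f(m_1,\dots,m_k)$ atoms of the form $Out(w;\bar a)$.

The terms $w$ are unrestricted. A final rule $\exists z\,Out'(z;\bar x)\leftarrow Out(w;\bar x)$ replaces them by globally unique fresh tids, if desired.

A *box* is a product of $k$ sets, each of the form $\{c\}$ or $\{c,c+1,\dots\}$. Coordinates of the second kind are *open*. A *tail* of a box is obtained by raising the lower bounds of its open coordinates. An operation has a property *piecewise* if $\mathbb N^k$ can be partitioned into finitely many boxes on each of which it has that property. It is *lower semicomputable* if $\{(m,j):j<f(m)\}$ is recursively enumerable.

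**Example 2.** The all-or-nothing difference of [7] equals $m_1$ on $\mathbb N\times\{0\}$, and $0$ on $\mathbb N\times\{1,2,\dots\}$. It is not monotone, but it is piecewise monotone. □

**Lemma 3.** *If every box has a tail with a given property, then $\mathbb N^k$ can be partitioned into finitely many boxes with that property.*

Our lower bounds use only the following inputs. Fix a tuple $\bar a$, and for $m\in\mathbb N^k$ let

$$D_m=\{R_i(\tau_{i,j};\bar a):1\le i\le k,\ 1\le j\le m_i\}.$$

The tids $\tau_{i,1},\tau_{i,2},\dots$ form *block* $i$. For a given program, $I_m$ is the chase of $D_m$. Its *outputs* are the terms $w$ with $Out(w;\bar a)\in I_m$.

All permutations and renamings of tids are understood to preserve blocks. A permutation of the tids of $D_m$, applied inside terms, is an automorphism of $I_m$. It fixes a term exactly when it fixes every tid that the term involves.

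## 3 Bag Operations in Datalog$^{\pm,\neg sg}$

Programs that negate only input predicates are preserved under extensions of the input (cf. [1]). With several strata this fails in general. However, ground negation can ask only finitely many questions about $D_m$, up to symmetry, and the answers eventually stop changing.

Call a box *stable* for a program if, for all $m\le m'$ in the box,

1. $I_m\subseteq I_{m'}$, and
2. every null-free atom of $I_{m'}$ whose tids occur in $D_m$ belongs to $I_m$.

**Lemma 4.** *For every program, every box has a stable tail.*

For positive results, we enumerate lists of distinct tids. This is a standard use of value invention [9, 10, 14]:

$$
\begin{aligned}
Free(l,y)&\leftarrow Root_i(l,\bar x),\,R_i(y;\bar x)\\
\exists l'\,Ext(l,y,l')&\leftarrow Free(l,y)\\
Free(l',y')&\leftarrow Ext(l,y,l'),\,Free(l,y'),\,\neg Eq(y,y').
\end{aligned}\tag{2}
$$

The variables $y,y'$ are harmless. Given a fresh null $l$ with $Root_i(l,\bar a)$, these rules grow a *list tree* below $l$. Its nodes correspond to the repetition-free sequences of tids of $\bar a$ in $R_i$. So it has a node at level $j$ exactly when $m_i\ge j$.

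**Theorem 5.** *An operation is computed by a Datalog$^{\pm,\neg sg}$ program if and only if it is piecewise monotone and lower semicomputable.*

*Proof Idea.* Necessity follows from stability. Conversely, list trees certify all lower bounds on the multiplicities. On a box where $f$ is monotone, these suffice to certify all lower bounds on $f(m)$. □

The set-based definition of $\cap_{mb}$ in [7, Section 6] returns, for each tuple, its tids from the argument with fewer copies. We call this the *tid-preserving* intersection.

**Corollary 6.** *No Datalog$^{\pm,\neg sg}$ program computes monus difference, or even decides whether that difference is empty. No such program computes the tid-preserving intersection. On the other hand, $\min$ and $\max$ are computed by such programs in the sense of Definition 1.*

The obstacle for difference is precisely the groundness of negation. Appendix A shows that one negated atom over a null removes it.

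## 4 The Treewidth of Multiset Intersection

### 4.1 The Lower Bound

Fix a program $\Pi$, a stable box with at least one open coordinate, and a number $d\geq 0$. Call $\tau_{i,j}$ *mobile* if coordinate $i$ is open and $j>d$. A term or atom is *pure* if it involves no mobile tid.

Write $D_n$ and $I_n$ for the input and the chase at the point of the box whose open coordinates all equal $n$. Choose $n_0\ge d+qr$ such that this point exists for all $n\geq n_0$.

The next proposition limits how much the pure part of the chase can learn about $n$. It assumes neither termination nor any form of guardedness.

**Proposition 7.** *There is a constant $c$ such that the following holds for all $t\ge2$ and $N\ge n_0$. If $G(I_N)$ has no $K_t$ minor, then $I_{n+1}\setminus I_n$ has a pure atom for at most $2^{t^c}$ values of $n$ with $n_0\le n<N$.*

*Proof Idea.* Rotating the tids shows that each connected component of impure nulls has fewer than $t$ pure neighbours. The effect of a component is therefore described by implications between small conjunctive queries on $t$ terms. There are only $2^{t^{O(1)}}$ such implications, and a valid one stays valid as $n$ grows. If no new implication becomes valid at $n+1$, then every pure atom of $I_{n+1}$ can already be derived in $I_n$. □

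Stability forces the outputs of any program for $\min$ or $\max$ to be pure, for suitable $d$. This gives our main result.

**Theorem 8.** *Let $\Pi$ be a Datalog$^{\pm,\neg sg}$ program that computes $\min$ or $\max$. There is $\delta>0$ such that, for all sufficiently large $n$, the null graph of the chase of $D_{(n,n)}$ has a clique minor of order at least $(\log n)^\delta$. Moreover, this chase has at least $2^{\Omega(n\log n)}$ atoms.*

### 4.2 A Matching Construction

The program behind Theorem 5 links every level of a list tree to one shared chain of numerals. To reduce the treewidth, we give each candidate output its own list trees, and compare numbers in binary. Only the bit positions are shared.

Fix $e\ge1$. *Numerals* form a $Succ$-chain that starts at the constant $0$, and $Lt$ is the transitive closure of $Succ$. A *position* is a weakly decreasing $e$-tuple $\bar p$ of numerals. Positions are ordered lexicographically, starting from $\bar0$.

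An atom $Sym(v,\bar p,s)$ says that $v$ carries the symbol $s\in\{0,1,\#\}$ at position $\bar p$. A term has *value* $j$ if its symbols spell $j$ in binary, least significant bit first, followed by $\#$. Zero is spelled $\#$.

Numerals and successor positions are created on demand:

$$
\begin{aligned}
Num(p_1)&\leftarrow Sym(v,\bar p,s)\\
\exists z'\,Succ(z,z')&\leftarrow Num(z)\\
Step(\bar p,\bar p')&\leftarrow Sym(v,\bar p,s),\,Succ(z,z'),\,Lt(z,p_{j-1}).
\end{aligned}\tag{3}
$$

There is one $Step$ rule for each $1\le j\le e$, with $\bar p=(p_1,\dots,p_{j-1},z,\dots,z)$ and $\bar p'=(p_1,\dots,p_{j-1},z',0,\dots,0)$. For $j=1$ the $Lt$ atom is omitted. Below, $\bar p^+$ stands for a tuple $\bar p'$ with $Step(\bar p,\bar p')$ added to the body.

The following rules increment values along $Next$:

$$
\begin{aligned}
Carry(v,v',\bar0)&\leftarrow Next(v,v')\\
Sym(v',\bar p,0),\ Carry(v,v',\bar p^+)&\leftarrow Carry(v,v',\bar p),\,Sym(v,\bar p,1)\\
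Sym(v',\bar p,1),\ Copy(v,v',\bar p^+)&\leftarrow Carry(v,v',\bar p),\,Sym(v,\bar p,0)\\
Sym(v',\bar p,1),\ Sym(v',\bar p^+,\#)&\leftarrow Carry(v,v',\bar p),\,Sym(v,\bar p,\#)\\
Sym(v',\bar p,s),\ Copy(v,v',\bar p^+)&\leftarrow Copy(v,v',\bar p),\,Sym(v,\bar p,s).
\end{aligned}\tag{4}
$$

Finally, we create and test the candidates. Here $o$ is a constant and $i\in\{1,2\}$.

$$
\begin{aligned}
Good(o,\bar x),\ Sym(o,\bar0,\#)&\leftarrow Tup(\bar x)\\
\exists u'\,Try(u,u',\bar x)&\leftarrow Good(u,\bar x)\\
Next(u,u')&\leftarrow Try(u,u',\bar x)\\
\exists l\,Start_i(u',l,\bar x)&\leftarrow Try(u,u',\bar x)\\
Root_i(l,\bar x),\ Own_i(u,l),\ Sym(l,\bar0,\#)&\leftarrow Start_i(u,l,\bar x)\\
Next(l,l'),\ Own_i(u,l')&\leftarrow Own_i(u,l),\,Ext(l,y,l')\\
Agree(u,l,\bar0)&\leftarrow Own_i(u,l)\\
Agree(u,l,\bar p^+)&\leftarrow Agree(u,l,\bar p),\,Sym(u,\bar p,s),\,Sym(l,\bar p,s)\\
Has_i(u)&\leftarrow Own_i(u,l),\,Agree(u,l,\bar p),\,Sym(u,\bar p,\#),\,Sym(l,\bar p,\#)\\
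Good(u',\bar x),\ Out(u';\bar x)&\leftarrow Try(u,u',\bar x),\,Has_1(u'),\,Has_2(u').
\end{aligned}\tag{5}
$$

Rules (1)–(5) compute $\min$. For $\max$, the last rule is split in two, so that either $Has_i(u')$ suffices.

**Theorem 9.** *For every $\varepsilon>0$, there are Datalog$^{\pm,\neg sg}$ programs for $\min$ and for $\max$ with the following property. On every input $D$ with multiplicities at most $n$, where $n\ge2$, the chase has at most $|D|\cdot2^{O(n\log n)}$ atoms and its null graph has treewidth $O((\log n)^\varepsilon)$.*

Both bounds of Theorem 8 are thus optimal. In particular, $\delta$ cannot be chosen independently of the program.

## 5 Bag Operations in Warded Datalog$^{\pm,\neg sg}$

Write $(x)_j=x(x-1)\cdots(x-j+1)$, with $(x)_0=1$. A *factorial sum* is a finite sum of products $\prod_{i=1}^k(m_i)_{e_i}$. The sum may be empty and may repeat summands. Such a product counts the ways to choose $e_i$ distinct copies, in order, from each $R_i$. A single existential rule can create one tid for each choice. We show that warded recursion achieves nothing more.

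**Lemma 10.** *Every operation computed by a warded Datalog$^{\pm,\neg sg}$ program is bounded by a polynomial.*

**Theorem 11.** *For an operation $f$, the following are equivalent.*

1. *$f$ is piecewise a factorial sum.*
2. *$f$ is computed by a non-recursive warded program.*
3. *$f$ is computed by a warded program.*
4. *$f$ is polynomially bounded and computed by a weakly frontier-guarded program.*
5. *$f$ is polynomially bounded and computed by a program such that, for some $t$, none of the graphs $G(I_m)$ has a $K_t$ minor.*

*Proof Idea.* The main implication is from 5 to 1. Polynomial growth bounds the number of tids involved in an output. Proposition 7 then shows that the outputs eventually form the orbits of a fixed finite set of terms. The size of each orbit is a product of falling factorials. □

**Example 12.** The expansion of a polynomial in falling factorials is unique. Hence no weakly frontier-guarded program can delete a single duplicate, since $m-1$ has a negative coefficient. Likewise, $m(m-1)$ is computed by a warded program, whereas $\binom m2$ is computed by no weakly frontier-guarded one. Both excluded operations are expressible by Theorem 5.

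The growth condition in items 4 and 5 is necessary. A program that outputs all nodes of one list tree per tuple is weakly frontier-guarded, and it computes $\sum_{j\le m}(m)_j\ge m!$ for $m\geq1$. □

## 6 Conclusions and Future Work

We have determined which operations on multiplicities can be added to the translation of [7]. Within warded programs, they are the piecewise factorial sums. Intersection and maximum-based union can be added only outside the guarded classes considered here, at null treewidth $(\log n)^{\Theta(1)}$ and chase size $2^{\Theta(n\log n)}$. Monus difference cannot be added as long as negation is ground.

The lower bounds rely on the symmetry of the tids. They do not cover ordered tids, or the restricted chase, whose firing order can break that symmetry. It also remains to characterize the superpolynomial operations of weakly frontier-guarded programs.

## A Proofs for Sections 2 and 3

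**Proof of Lemma 3.** We partition every box, by induction on its number of open coordinates. Remove a tail with the property. Classify the remaining points by the first open coordinate that lies below its new bound, and by the value of that coordinate. This gives finitely many boxes with fewer open coordinates. □

**Proof of Lemma 4.** We establish the two stability conditions stratum by stratum, passing to a tail each time. They hold for the input predicates.

Suppose they hold below some stratum, and let $m\le m'$. A negated atom tested in the chase of $D_m$ is null-free, and its tids occur in $D_m$. By condition 2, if it is absent from $I_m$, then it is absent from $I_{m'}$. So every derivation in this stratum over $D_m$ is also a derivation over $D_{m'}$. This gives condition 1.

The null-free atoms of this stratum fall into finitely many classes under renaming of the tids in open blocks. For each class with a member derived somewhere in the box, choose a point where that happens. Pass to a tail above all chosen points. For $m$ in this tail, $I_m$ contains a member of each such class, by condition 1. By symmetry, it contains every member whose tids occur in $D_m$. This gives condition 2. □

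**Proof of Theorem 5.** Suppose a program computes $f$. By Lemmas 3 and 4, $\mathbb N^k$ splits into finitely many stable boxes. On each, $f$ is monotone by condition 1. By stability and symmetry, whether a null-free atom with tids from $D_m$ belongs to $I_m$ depends only on the box and on the class of the atom. A finite table therefore decides all negated atoms. With this table, we can enumerate $I_m$ uniformly in $m$. Hence $f$ is lower semicomputable.

Conversely, let $f$ be lower semicomputable, and monotone on each box $B$ of a finite partition. For fixed $j$, the condition "$\bar x$ has at least $j$ tids in $R_i$" is definable with $\neg Eq$. So non-recursive stratified Datalog defines a predicate $In_B(\bar x)$ that holds for the input tuples whose multiplicity vector lies in $B$. Add (1), (2) and

$$
\begin{aligned}
Num(0)&\leftarrow Tup(\bar x)\\
\exists z'\,Succ(z,z')&\leftarrow Num(z)\\
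Num(z')&\leftarrow Succ(z,z')\\
\exists l\,Root_i(l,\bar x)&\leftarrow Tup(\bar x)\\
Len_i(l,0,\bar x)&\leftarrow Root_i(l,\bar x)\\
Len_i(l',z',\bar x)&\leftarrow Len_i(l,z,\bar x),\,Ext(l,y,l'),\,Succ(z,z')\\
Ge_i(z,\bar x)&\leftarrow Len_i(l,z,\bar x).
\end{aligned}
$$

On a nonempty input, the numerals form a copy of $\mathbb N$. For an input tuple $\bar a$, the atom $Ge_i(j,\bar a)$ is derived exactly when $j\le m_i$.

The set $E_B=\{(m',j):m'\in B,\ j<f(m')\}$ is recursively enumerable. It is therefore the halting set of a counter machine [13]. Simulate that machine with one predicate per instruction, whose arguments hold the input and the current counters. Increments and decrements use $Succ$, and zero tests use the constant $0$. This defines $E_B$ over the numerals by positive Datalog rules. Finally, add

$$Out(z;\bar x)\leftarrow In_B(\bar x),\,Ge_1(z_1,\bar x),\dots,Ge_k(z_k,\bar x),\,E_B(z_1,\dots,z_k,z).$$

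For a tuple with multiplicities $m\in B$, this outputs the numerals $j$ such that $j<f(m')$ for some $m'\le m$ in $B$. By monotonicity, there are exactly $f(m)$ of them. □

**Proof of Corollary 6.** Take a stable tail of $\mathbb N^2$, and let $n$ be large. The chases at $(n+1,n)$ and $(n+1,n+1)$ are nested, and they agree on all null-free atoms without tids. But the difference is nonempty at the first point and empty at the second. So it can be neither computed nor tested for emptiness.

The tid-preserving intersection contains $\tau_{1,1}$ at $(n,n+1)$, but not at $(n+2,n+1)$. This contradicts condition 1.

Finally, $\min$ and $\max$ are monotone and computable, so Theorem 5 applies. □

If negation over nulls were allowed, the rule $Out(z;\bar x)\leftarrow Ge_1(z,\bar x),\neg Ge_2(z,\bar x)$ would compute monus difference.

## B Proofs for Section 4

**Proof of Proposition 7.** Let $\Gamma_n$ be the group of permutations of the mobile tids of $D_n$. It fixes all pure terms.

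*Step 0: removing negation.* Obtain $\Pi^*$ from $\Pi$ by replacing each $\neg P$ by a new predicate $\overline P$. Obtain $D_n^*$ from $D_n$ by adding $\overline P(\bar c)$ for every tuple $\bar c$ of constants from $\Pi$ and $D_n$ with $P(\bar c)\notin I_n$.

Since negation is ground, the chase of $D_n^*$ under the positive program $\Pi^*$ consists of $I_n$ and the added facts. We keep the name $I_n$ for it; the null graph is unchanged. By stability, $D_n^*$ consists of exactly those facts of $D_{n+1}^*$ whose tids occur in $D_n$.

*Step 1: components have few pure neighbours.* A *component* of $I_n$ is a connected component of the subgraph of $G(I_n)$ induced by the impure nulls. We claim that if $n-d\ge t$ and $G(I_n)$ has no $K_t$ minor, then every component $C$ has fewer than $t$ pure neighbours. The argument uses a connected transversal, as in Babai's contraction lemma [3].

Let $\sigma$ cyclically shift the $n-d$ mobile tids in every open block, and let $Z=\langle\sigma\rangle$. A non-identity element of $Z$ fixes no mobile tid, and hence no impure null. By Zorn's lemma, choose a maximal nonempty connected set $T\subseteq C$ that meets each $Z$-orbit at most once.

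Then $C\subseteq ZT$. Otherwise, $C$ has an edge from some $\pi u$, with $\pi\in Z$ and $u\in T$, to some $v\notin ZT$. We could then add $\pi^{-1}v$ to $T$.

Since $Z$ fixes pure nulls, every pure neighbour of $C$ is therefore adjacent to $T$, and so to every translate $\pi T$. The $n-d$ translates are pairwise disjoint: if $\pi u=\pi'u'$ with $u,u'\in T$, then $u=u'$, and hence $\pi=\pi'$. If $C$ had $t$ pure neighbours, contracting $t$ translates would give a $K_{t,t}$ minor, and thus a $K_t$ minor.

*Step 2: laws.* We summarize components by partial matches of rule bodies, an idea used for query answering in [15]. A *pattern* is a conjunction of at most $q$ atoms over the predicates of $\Pi^*$. Its arguments may be the free variables $y_1,\dots,y_t$, existentially quantified variables, and constants from $\Pi$ or from any $D_n$.

Two patterns are in the same *class* if they differ by a renaming of quantified variables and of mobile tids. Every class has a member with at most $qr$ quantified variables and with tids from $D_{n_0}$. So the number $\kappa$ of classes is $t^{O(1)}$.

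Let $M$ be an instance, $\bar b$ a $t$-tuple of constants or nulls, and $\psi$ a class. Write $(M,\bar b)\models_n\psi$ if *every* member of $\psi$ with tids from $D_n$ holds in $M$ at $\bar b$. Extend this notation to sets $\Phi$ of classes. A pair $(\Phi,\psi)$ is an *$n$-law* if

$$(M,\bar b)\models_n\Phi\quad\Longrightarrow\quad(M,\bar b)\models_n\psi$$

for every model $M$ of $\Pi^*\cup D_n^*$ and every $\bar b$. Let $L_n$ be the set of $n$-laws.

To establish an $n$-law, it suffices to derive one fixed member of $\psi$ with tids from $D_n$. Indeed, renaming constants by an element of $\Gamma_n$ preserves the hypotheses on $(M,\bar b)$, and $\Gamma_n$ is transitive on these members, up to the names of quantified variables.

It follows that $L_n\subseteq L_{n+1}$ for $n\geq n_0$. A model of $\Pi^*\cup D^*_{n+1}$ is a model of $\Pi^*\cup D^*_n$, and $\models_{n+1}\Phi$ implies $\models_n\Phi$. So the $n$-law supplies one fixed member of $\psi$, which is enough. Consequently, $L_n\ne L_{n+1}$ for at most $\kappa2^\kappa$ values of $n$.

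*Step 3: simulation.* Suppose that $n\ge n_0$, that $L_n=L_{n+1}$, and that every component of $I_{n+1}$ has fewer than $t$ pure neighbours. We show that every pure atom of $I_{n+1}$ lies in $I_n$.

Let $D^*_{n+1}=J^0\subseteq J^1\subseteq\cdots$ be the breadth-first stages of the chase under $\Pi^*$. They are finite and $\Gamma_{n+1}$-invariant. It suffices to prove the following for all $i$.

> **(H$_i$)** Let $A\subseteq J^i$ have at most $q$ atoms, and let all tids that are arguments in $A$ occur in $D_n$. Then some homomorphism from $A$ to $I_n$ fixes all pure nulls.

We first record a consequence of (H$_i$).

> **(∗)** If $\bar v$ is a tuple of pure terms and a pattern of class $\varphi$ holds in $J^i$ at $\bar v$, then $(I_n,\bar v)\models_n\varphi$.

A match of the pattern has at most $qr\le n-d$ tids as arguments, so an element of $\Gamma_{n+1}$ moves them all into $D_n$. By (H$_i$), some member of $\varphi$ holds in $I_n$ at $\bar v$. The $\Gamma_n$-invariance of $I_n$ gives (∗).

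Statement (H$_0$) holds by Step 0. Assume (H$_i$), and take $A\subseteq J^{i+1}$ as in (H$_{i+1}$). Split $A$ into single atoms without impure nulls and, for each component $C$ of $I_{n+1}$, the set $A_C$ of atoms containing a null of $C$. These parts share no impure nulls, so we can treat them separately.

*Case (a): an atom $\alpha$ without impure nulls.* If $\alpha\in J^i$, use (H$_i$). Otherwise, $\alpha$ is produced by a rule $\rho$ with a match $h$ into $J^i$. The image of the body has at most $qr$ tid arguments, and they include those of $\alpha$. So some $\pi\in\Gamma_{n+1}$ fixes $\alpha$ and moves them all into $D_n$.

Apply (H$_i$) to the image of the body under $\pi h$. This gives a match $h'$ of $\rho$ in $I_n$ that agrees with $h$ on the body variables occurring in the head. If $\rho$ has no existential variable, then $h'$ produces $\alpha$. If it has one, the null created by $h$ is pure. Then all values of $h$ are pure, and $h'=h$. In either case, $\alpha\in I_n$.

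*Case (b): a part $A_C$.* List the pure neighbours of $C$ as $v_1,v_2,\dots$, and pad the list with a pure constant to a $t$-tuple $\bar v$. Let $\Phi$ be the set of classes of the patterns that hold in $J^i$ at $\bar v$. Obtain a pattern $\psi_0$ from $A_C$ by replacing each neighbour $v_j$ by $y_j$, and the nulls of $C$ by quantified variables. Let $\psi$ be its class.

We claim that $(\Phi,\psi)\in L_{n+1}$. Given the claim, it is also an $n$-law. By (∗) we have $(I_n,\bar v)\models_n\Phi$, so $\psi_0$ holds in $I_n$ at $\bar v$. This gives the required homomorphism.

To prove the claim, let $M$ be a model of $\Pi^*\cup D^*_{n+1}$ with $(M,\bar b)\models_{n+1}\Phi$. Let $g$ fix the constants and send each neighbour $v_j$ to $b_j$. We go through the atoms of $J^{i+1}$ that contain a null of $C$, in order of derivation, and extend $g$ so that it maps each of them into $M$. Every argument of such an atom is a null of $C$, a pure neighbour of $C$, or a constant.

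Let the next atom $\alpha$ be produced by a rule $\rho$ with a match $h$ into $J^i$. Split the image of the body into the set $X$ of atoms containing a null of $C$, and the rest $Y$. We already have $g(X)\subseteq M$.

In $Y$, replace each neighbour $v_j$ by $y_j$, and every other null by a quantified variable. The resulting pattern has its class in $\Phi$, so it holds in $M$ at $\bar b$. Thus some homomorphism $g':Y\to M$ agrees with $g$ on the constants and the pure neighbours of $C$. These are the only terms that $Y$ can share with $X$ or with $\alpha$.

Hence $g$ and $g'$ combine to a match of $\rho$ in $M$ that agrees with $gh$ on the body variables occurring in the head. Since $M$ satisfies $\rho$, it has witnesses for the existential variables. Any nulls born in $\alpha$ are impure, since otherwise $h$, and hence $\alpha$, would be pure. They therefore belong to $C$, and $g$ is not yet defined on them. Mapping them to the witnesses gives $g(\alpha)\in M$.

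In the end, $g(A_C)\subseteq M$, so $\psi_0$ holds in $M$ at $\bar b$. This proves the claim, and with it (H$_{i+1}$).

*Step 4: counting.* For $n_0\le n<N$, the graph $G(I_{n+1})$ is a subgraph of $G(I_N)$, so it has no $K_t$ minor. By Steps 1 and 3, a new pure atom appears only if $n+1-d<t$ or $L_n\ne L_{n+1}$. This happens for at most $t+\kappa2^\kappa\le2^{t^c}$ values of $n$, with $c$ independent of $t$ and $N$. □

**Proof of Theorem 8.** Choose $d$ such that $\{d,d+1,\dots\}^2$ is stable, and use the same $d$ to define mobility. Let $n\ge n_0$. We show that all outputs at $(n,n)$ are pure.

For $\min$, suppose an output at $(n,n)$ involves a tid of block 1. It is also an output at $(n+1,n)$, where its orbit has at least $n+1$ elements. But there are only $n$ outputs at that point. The same argument applies to block 2.

For $\max$, the $n$ outputs at $(d,n)$ are among the $n$ outputs at $(n,n)$, so the two sets are equal. Thus no output at $(n,n)$ involves a mobile tid of block 1. Again, the same argument applies to block 2.

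In both cases, $I_n$ has exactly $n$ pure outputs. So a new pure atom appears at every step from $n$ to $n+1$. By Proposition 7, $G(I_N)$ has a $K_t$ minor whenever $t\geq 2$ and $2^{t^c}<N-n_0$. This proves the first assertion, for any positive $\delta<1/c$.

The size bound is a support argument in the style of [8]. We use the notation of Steps 0 and 3. Suppose every atom of $I_{n+1}$ involves at most $(n-d)/q$ mobile tids. We show by induction on $i$ that every $\alpha\in J^i$ involving only tids of $D_n$ lies in $I_n$.

This holds for $i=0$. A body image producing $\alpha$ involves at most $n-d$ mobile tids, including those of $\alpha$. A permutation fixing $\alpha$ moves them all into $D_n$. By induction the permuted body lies in $I_n$, and it still produces $\alpha$.

This contradicts the appearance of a new pure atom. So some atom of $I_{n+1}$ involves more than $(n-d)/q\geq r$ mobile tids, and it is therefore not one of the facts added in Step 0. At least half of these tids lie in one block. Permuting them gives at least $\lceil(n-d)/(2q)\rceil!=2^{\Omega(n\log n)}$ distinct atoms. □

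**Proof of Theorem 9.** Choose $e\ge1/\varepsilon$. The only negation is the ground test in (2).

For each position in use, exactly one $Step$ rule applies, namely the one where $j$ starts the final run of equal entries. It yields the lexicographically next weakly decreasing tuple. Rules (4) are the usual binary increment. Each term has at most one $Next$-predecessor, and $o$ and the roots have none. So values are well defined: the $j$-th candidate $u_j$ of a tuple has value $j$, and a list node has its level as value.

Each $u_j$ owns one list tree for each $R_i$. The $Agree$ rules derive $Has_i(u_j)$ exactly when that tree has a node of value $j$, that is, when $m_i\ge j$. For $f=\min$ or $f=\max$, as appropriate, the outputs are therefore $u_1,\dots,u_{f(m)}$. The chain of candidates ends at $u_{f(m)+1}$.

All values are at most $n+1$, so only the first $O(\log n)$ positions are used. The first $\binom{s+e}{e}$ positions have entries at most $s$. Hence only $O((\log n)^{1/e})$ numerals are created.

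Delete the numerals from the null graph. What remains for each tuple is a path of candidates, with each candidate joined to all nodes of its own two trees. This graph has treewidth at most 2. Adding the numerals to every bag of a tree decomposition gives the stated width.

Finally, each tuple has at most $2(n+1)$ trees with $O(n!)$ nodes each. Arities are fixed, and different tuples share no nulls other than numerals. This gives the size bound. □

## C Proofs for Section 5

**Proof of Lemma 10.** Fix a stable box $B$. We show that outputs have bounded depth on a tail of $B$. There are only polynomially many terms of bounded depth over $D_m$, so Lemmas 3 and 4 then give the result. The proof adapts the replay of derivations along wards [2, 5].

*Descent pairs.* Let $m\in B$, let $\alpha\in I_m$ contain a null, and let $u$ be a deepest null of $\alpha$. If $\beta$ is the birth atom of $u$, call $(\beta,\alpha)$ a *descent pair*. We claim that all nulls of $\alpha$ occur in $\beta$, and that every homomorphism $g:\{\beta\}\to I_m$ maps $\alpha$ into $I_m$.

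An atom other than $\beta$ that contains $u$ inherits it from a ward. Following wards backwards gives a chain $\beta=\alpha_0,\dots,\alpha_s=\alpha$ of atoms containing $u$, where $\alpha_{j-1}$ is the image of the ward in the step that first produces $\alpha_j$. Nulls born in these steps are deeper than $u$. So all nulls of $\alpha$ come from $\beta$.

Now replay the chain from $g(\beta)$. In a step with match $h$, use $gh$ on the variables of the ward and $h$ on the others. This is consistent, and it leaves the negated atoms unchanged, because harmless variables are bound to constants. Extend $g$ to any new nulls. The last step produces $g(\alpha)$, which proves the claim.

Up to renaming of nulls, as opaque symbols, and of tids in open blocks, there are finitely many descent pairs over all $m\in B$. Choose $m^*\in B$ such that each of them is realized in $I_{m^*}$, and every open coordinate is at least $2qr$. The claim and the symmetry of $I_{m^*}$ give the following.

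> **(†)** If the tid arguments of a descent pair $(\beta,\alpha)$ occur in $D_{m^*}$, then every homomorphism $\{\beta\}\to I_{m^*}$ maps $\alpha$ into $I_{m^*}$.

*Reducing the number of tids.* Let $m\ge m^*$ lie in $B$. Let $A\subseteq I_m$ have at most $q$ atoms, with all tid arguments in $D_{m^*}$. We show that there is a depth-preserving homomorphism $A\to I_{m^*}$. We use induction on the multiset of depths of the distinct nulls of $A$, in the multiset order. If $A$ has no nulls, stability suffices.

Otherwise, let $u$ be a deepest null of $A$, born in $\beta$ by a rule $\rho$ with match $h$. Some permutation fixes the tid arguments of $A$ and moves those of the body image into $D_{m^*}$. It preserves depths, so we may assume that they already lie there.

Let $W$ consist of the image of the ward, or be empty if $\rho$ has no dangerous variable. Let $Y$ be the image of the remaining positive body atoms. Let $A_0$ consist of the atoms of $A$ that contain no null born in $\beta$. Both $A_0\cup W$ and $Y$ have at most $q$ atoms. Both are smaller than $A$ in the induction order, since they omit $u$ and add only shallower nulls. So they have depth-preserving homomorphisms $g_0$ and $g_1$ into $I_{m^*}$.

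Use $g_0h$ on the variables of the ward and $g_1h$ on the others. This is a match of $\rho$ in $I_{m^*}$: shared variables are harmless, and the negated atoms are unchanged and absent from $I_m\supseteq I_{m^*}$. The nulls it creates have the same depth as $u$. Extend $g_0$ by sending the nulls born in $\beta$ to them. The extension maps $\beta$ into $I_{m^*}$. Each $\alpha\in A\setminus A_0$ forms a descent pair with $\beta$, so (†) completes the induction.

Apply this to $A=\{Out(w;\bar a)\}$, where $w$ is a null. Then $w$ has the same depth as some output at $m^*$. There are only $f(m^*)$ of those, so the depth is bounded. □

**Proof of Theorem 11.**

*1 ⇒ 2.* For each box $B$ of the partition and each summand $\prod_i(m_i)_{e_i}$ on it, take a rule with head $\exists z\,Out(z;\bar x)$. Its body consists of a private copy of $In_B(\bar x)$, the atoms $R_i(y_{i,j};\bar x)$ for $j\le e_i$, and the literals $\neg Eq(y_{i,j},y_{i,j'})$ for $j<j'\le e_i$. For an input tuple with multiplicities $m\in B$, this rule has exactly $\prod_i(m_i)_{e_i}$ matches, and each creates one tid. The program is non-recursive and has no dangerous variables.

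*2 ⇒ 3* is immediate. *3 ⇒ 4* follows from Lemma 10, since warded programs are weakly frontier-guarded.

*4 ⇒ 5.* In each chase step, the old nulls of the head already occur together in one body atom, so they form a clique. The step adds no edges between old nulls. It attaches any new nulls to this clique, forming a clique of size at most $r$. The null graph of every finite derivation therefore has treewidth less than $r$. A $K_{r+1}$ minor would appear in some finite derivation, so there is none.

*5 ⇒ 1.* By Lemmas 3 and 4, it suffices to show that $f$ is a factorial sum on a tail of each stable box $B$. This is trivial if $B$ is a single point. Otherwise, choose $d$ such that $I_n$ has $O(n^d)$ outputs, and use this $d$ to define mobility.

No output at a point of $B$ involves more than $d$ tids from open blocks. Such an output would persist in $I_n$ for all large $n$, with an orbit of size $\Omega(n^{d+1})$. Hence, once all open coordinates are at least $d$, every output can be moved to a pure one by permuting the open blocks.

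Proposition 7 applies with the same $t$ for every $N$. So the pure atoms of $I_n$ are constant from some $n_1\geq n_0$ on. If $m\in B$ has all open coordinates at least $n_1$, then $I_{n_1}\subseteq I_m\subseteq I_N$ for large $N$. All these $m$ therefore have the same finite set of pure outputs.

Choose representatives of this set up to renaming of the tids in open blocks. The outputs at $m$ are the disjoint union of their orbits. A term that involves $e_i$ distinct tids from each open block $i$ has an orbit of size $\prod_i(m_i)_{e_i}$, since different injective renamings of its tids give different terms. Thus $f$ is a factorial sum on this tail. □
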